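# The Value of AdaCost's Weight Updating Rule: Optimal Test Cost That Initial Weights Cannot Reach

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaCost places misclassification costs in the weight updating rule of boosting, while AdaBoost can place them only in the initial distribution. We ask what this difference is worth on unseen examples. Suppose the weak learner chooses among $N$ hypotheses and keeps AdaCost's progress measure $r_t$ at least $\rho$. We prove that, with $m$ training examples, a majority of three AdaCost runs has expected test cost $O(\ln N/(\rho m))$. A single run is within a logarithmic factor, and no learner has a better worst-case rate. Boosters that use costs only as initial weights have worst-case test cost $\Omega(\ln N/(\rho^2m))$, whatever their loss function, stopping time and final combination rule. For AdaBoost, the gap persists with an error-minimizing weak learner and a training set of polynomial size.

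## 1 Introduction

In fraud detection and similar applications, each example has its own misclassification cost. The simplest way to make boosting sensitive to these costs is to give expensive examples larger initial weights. Fan, Stolfo, Zhang and Chan [7] argued that costs should also enter every weight update. They bounded the training cost of their algorithm, AdaCost, and observed lower test cost than AdaBoost in experiments. They did not prove a bound on test cost or an advantage over AdaBoost.

Later work has favored the simpler approach. Weighting by cost turns expected cost into ordinary error [24], and comparative studies recommend AdaBoost with suitable initial weights [13] or with calibrated outputs [20]. We are interested in whether the updating rule achieves anything on test data that these methods cannot.

We show that it does. Our assumption is the one under which the training bound of [7] falls geometrically: the quantity $r_t$ in that bound stays at least $\rho$. Table 1 gives the results. The updating rule is worth a factor of order $1/\rho$.

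**Table 1: Worst-case Expected Test Cost**

| Method | Test cost |
|---|---|
| AdaCost | $O\big(\frac{\ln N}{\rho m}\ln(e+\frac{\rho m}{\ln N})\big)$ |
| Majority of three AdaCost runs | $\Theta\big(\frac{\ln N}{\rho m}\big)$ |
| Best possible learner | $\Theta\big(\frac{\ln N}{\rho m}\big)$ |
| Best booster with costs only in the initial weights (up to three runs) | $\Theta\big(\frac{\ln N}{\rho^2 m}\big)$ |

Section 2 derives the upper bounds, which allow arbitrary cost distributions and confidence-rated hypotheses. Section 3 proves the lower bounds, for $\rho\le1/120$, $N\ge\rho^{-33}$ and sufficiently large $m$. We have not optimized constants.

## 2 Test Cost of AdaCost

### 2.1 Difference from Earlier Analyses

An *example* is a triple $z=(x,c,y)$ with instance $x\in\mathcal X$, cost $c\in[0,1]$ and label $y\in\{-1,+1\}$. The training set $\mathcal S$ consists of $m\ge2$ independent draws from a distribution $P$. Weak hypotheses come from a set $\mathcal H$ of at most $N$ functions $\mathcal X\to[-1,1]$, where $N\ge2$. The *test cost* of a classifier $H$ is $\mathbb E\,c[\![H(x)\ne y]\!]$, where $[\![\cdot]\!]$ is the indicator and a tied vote counts as an error. Suprema are assumed measurable, and all implied constants are absolute.

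We use the cost adjustment function chosen in [7]. It is $\beta_+(c)=(1-c)/2$ on correct predictions and $\beta_-(c)=(1+c)/2$ on wrong ones. The adjusted margin of $h$ is then

$$u_h(z)=yh(x)\beta=\tfrac12\big(yh(x)-c|h(x)|\big)\in[-1,\tfrac12].$$

> - Set $d=\sum_i c_i$ and $D_1(i)=c_i/d$ (uniform if $d=0$).
> - For $t=1,\dots,T$:
>   1. Obtain $h_t\in\mathcal H$ from the weak learner on $(\mathcal S,D_t)$.
>   2. Set $r_t=\sum_iD_t(i)u_{h_t}(z_i)$ and $\alpha_t=\frac12\ln\frac{1+r_t}{1-r_t}$.
>   3. Set $D_{t+1}(i)=D_t(i)e^{-\alpha_tu_{h_t}(z_i)}/Z_t$, where $Z_t$ normalizes.
> - Return $H=\operatorname{sign}\sum_t\alpha_th_t$.

**Figure 1: AdaCost, as specified in [7]**

It is shown in [7] that $Z_t\le\sqrt{1-r_t^2}$ and that the training cost is at most $d\prod_tZ_t$.

A weak learner is a fixed map from weighted training sets to $\mathcal H$. It has *net edge* $\rho>0$ if it achieves $r\ge\rho$ for every training set from the support of $P$ and every distribution on that set. For $\pm1$-valued hypotheses, this says that the ordinary *edge* $\sum_iD(i)y_ih(x_i)$ exceeds the mean cost $\sum_iD(i)c_i$ by at least $2\rho$.

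This is stronger than the usual weak learning assumption, and it requires the largest cost to be scaled below 1. Any learner with ordinary edge $\gamma$ has net edge $\gamma/4$ once costs are multiplied by $\gamma/2$. Mukherjee and Schapire [19] study training error under example-dependent conditions of this kind. Bressan et al. [2, 3] characterize which class-dependent guarantees can be boosted.

The optimal error rate of ordinary boosting is quadratic in the inverse edge [14], and the sharpest margin bounds are quadratic in the inverse margin [9, 15]. Applied directly, they give test cost of order $\ln N/(\rho^2m)$ at best. Asking for larger margins where errors matter more is an old idea [4, 11, 22], and Cortes et al. [6] give Rademacher bounds with instance-dependent costs and one margin per class.

For $\pm1$-valued hypotheses, a bound resembling our Theorem 1 could be assembled by applying [15] at each cost level. That route is unavailable for confidence-rated hypotheses, where even an expensive example may have margin of order $\rho$. The closest result in that case is the variance-sensitive bound of Koltchinskii and Panchenko [12], which has no costs.

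Sagawa et al. [21] and Wang et al. [23] show that importance weighting can fail for particular linear classifiers, because rare examples are memorized through noise features. Our lower bounds use the same mechanism. The remedy in [23] is a different loss function. In our setting, no change of loss function helps.

### 2.2 Test Misclassification Cost Upper Bound

A *vote* is a probability vector $w$ on $\mathcal H$. Put $f_w=\sum_hw_hh$ and $u_w=\sum_hw_hu_h$. Up to normalization, $u_w$ is the margin of the auxiliary classifier $H'$ in [7], which serves there only as a step toward the training bound.

We first show that a large $u_w$ allows the errors of a vote to be described by a set of examples of small *total cost*. The proof adapts Winnow [16], the second-order estimate of [5], and the passage from mistake bounds to compression [8]. We write $[j]=\{1,\dots,j\}$.

**Lemma 1** *Fix examples $z_1,\dots,z_n$ and $\theta>0$, and let $B=5\ln N/\theta$. There is a map $A$ from subsets of $[n]$ to subsets of $[n]$ such that:*

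*(a) $A(M)\cap[j]$ depends only on $M\cap[j]$.*

*(b) For every vote $w$ there is a set $M$ with $\sum_{i\in M}c_i\le B$ for which $A(M)$ contains every $i$ with $y_if_w(x_i)\le0$ and no $i$ with $u_w(z_i)\ge\theta$.*

**Proof:** To compute $A(M)$, scan the examples in order while maintaining a probability vector $p$ on $\mathcal H$, initially uniform. At example $i$, set

$$a_h=y_ih(x_i)-\tfrac12c_i|h(x_i)|,\qquad \eta=c_i/5.$$

Tentatively include $i$ if and only if $\langle p,a\rangle<\theta$. If $i\notin M$, keep this decision and leave $p$ unchanged. If $i\in M$, reverse the decision and update

$$p_h\leftarrow\frac{p_h(1+\sigma\eta a_h)}{1+\sigma\eta\langle p,a\rangle},$$

where $\sigma=-1$ if $i$ is finally included and $\sigma=+1$ otherwise. The update is valid because $|\eta a_h|\le0.3$. Property (a) is immediate.

Given $w$, put $i$ in $M$ exactly when the tentative decision violates a requirement of (b). The two requirements never conflict, since $u_w\le yf_w/2$.

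Let $v=\sum_hw_h|h(x_i)|$. We have $\eta a_h^2\le c_i|h(x_i)|/2$, and $\zeta-\zeta^2\le\ln(1+\zeta)\le\zeta$ for $|\zeta|\le1/2$. An update therefore increases $\Phi=\sum_hw_h\ln p_h$ by at least

$$\eta\Big(\sigma\langle w,a\rangle-\tfrac12c_iv-\sigma\langle p,a\rangle\Big).$$

If $\sigma=+1$, the bracket equals $2u_w(z_i)-\langle p,a\rangle\ge\theta$. If $\sigma=-1$, it equals $-y_if_w(x_i)+\langle p,a\rangle\ge\theta$. Since $\Phi$ starts at $-\ln|\mathcal H|$ and never exceeds 0, we get $\sum_{i\in M}c_i\theta/5\le\ln N$. ■

The asymmetry $\beta_--\beta_+=c$ pays for the second-order term and so permits a step proportional to the cost. This is why $B$ is linear in $1/\theta$.

For a set $R$ of examples, define

$$\mu_R=\mathbb E\,c[\![z\in R]\!],\qquad \operatorname{cost}_R(w)=\mathbb E\,c[\![z\in R,\ yf_w(x)\le0]\!].$$

We omit $R$ when it is the whole space. Let $\hat C_\theta(w)=\sum_{i=1}^mc_i[\![u_w(z_i)<\theta]\!]$.

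**Theorem 1** *Let $\theta>0$ and $B=5\ln N/\theta$. With probability at least $1-\delta$, every vote $w$ satisfies*

$$m\operatorname{cost}(w)\le2\hat C_\theta(w)+3B\ln\Big(1+\frac mB\Big)+6B+3\ln\frac1\delta.\tag{1}$$

*Moreover, for every fixed $R$,*

$$\mathbb E\sup_w\big(m\operatorname{cost}_R(w)-2\hat C_\theta(w)\big)\le3B\ln\Big(1+\frac{m\mu_R}B\Big)+6B.\tag{2}$$

**Proof:** Draw $m$ pairs of independent examples. In each pair, a fair coin sends one member to $\mathcal S$ and the other to a ghost sample $\mathcal S'$. Condition on the pairs.

List the drawn examples that lie in $R$ by non-increasing cost, breaking ties without looking at the coins. Apply Lemma 1 to this list. For $\tau\in(0,1]$, let $n_\tau$ be the number of listed examples with cost at least $\tau$.

For a set $F$ of list positions, let $\chi(F)$ be its number of ghost examples minus twice its number of training examples. For fixed $F$ we have $\mathbb Ee^{\chi(F)/3}\le1$. Indeed, a pair with one member in $F$ contributes the factor $(e^{1/3}+e^{-2/3})/2<1$, and a pair with both members contributes $e^{-1/3}$.

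Fix $q\in(0,1]$ and set

$$X_\tau=\max_{M\subseteq[n_\tau]}\Big(\tfrac13\chi\big(A(M)\cap[n_\tau]\big)-|M|\ln\tfrac1q-qn_\tau\Big),\qquad X=\int_0^1X_\tau\,d\tau.$$

Bounding the maximum by a sum gives $\mathbb Ee^{X_\tau}\le(1+q)^{n_\tau}e^{-qn_\tau}\le1$. By Jensen's inequality, $\mathbb Ee^X\le1$.

Take any vote $w$ and its set $M$ from Lemma 1(b). Use $M\cap[n_\tau]$ in the maximum defining $X_\tau$. By Lemma 1(a), the resulting set is $A(M)\cap[n_\tau]$. A listed example of cost $c$ lies in $[n_\tau]$ exactly when $\tau\le c$, so integration turns counts into costs:

$$3X\ge\sum_{z\in\mathcal S'\cap R}c[\![yf_w(x)\le0]\!]-2\hat C_\theta(w)-3B\ln\tfrac1q-3q(d_R+d'_R).$$

Here $d_R$ and $d'_R$ are the total costs of the training and ghost examples in $R$.

Now remove the conditioning, take expectations given $\mathcal S$, and take the supremum over $w$. This gives $Y\le3\,\mathbb E[X\mid\mathcal S]$, where

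$$Y=\sup_w\big(m\operatorname{cost}_R(w)-2\hat C_\theta(w)\big)-3B\ln\tfrac1q-3q(d_R+m\mu_R).$$

Jensen's inequality yields $\mathbb Ee^{Y/3}\le1$, and hence $\mathbb EY\le0$. For (1), let $R$ be the whole space, choose $q=B/(B+m)$ and apply Markov's inequality. For (2), choose $q=B/(B+m\mu_R)$ and use $\mathbb Ed_R=m\mu_R$. ■

### 2.3 Choosing the Number of Rounds

Suppose all $\alpha_t>0$. Let $L=\sum_t\alpha_t$, and let $w$ be AdaCost's vote normalized by $L$. The update in Figure 1 gives $\sum_ic_ie^{-Lu_w(z_i)}=d\prod_tZ_t$, so

$$\hat C_\theta(w)\le e^{\theta L}\,d\prod_tZ_t.\tag{3}$$

**Corollary 1** *(a) With probability at least $1-\delta$, every run of AdaCost with positive $\alpha_t$ has test cost at most*

$$\frac{2e\,d}m\prod_tZ_t+O\Big(\frac{(1+L)\ln N\ln m+\ln(1/\delta)}m\Big).$$

*(b) Suppose the net edge is $\rho$ and $T\ge8\ln m/\rho^2$. Then $\hat C_{\rho/3}(w)\le1$, and the expected test cost is at most*

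$$\frac{2+6B+3B\ln(1+m/B)}m,\qquad B=\frac{15\ln N}\rho.$$

**Proof:** For (a), apply (1) for every integer $j\ge1$, with $\theta=1/j$ and failure probability $\delta/(j(j+1))$. Then use $j=\lceil L\rceil$ and (3).

For (b), we have $\rho\le r_t\le1/2$, so $\alpha_t\le1.1r_t$. Thus

$$e^{\rho\alpha_t/3}Z_t\le\exp\big(1.1r_t^2/3-r_t^2/2\big)\le e^{-\rho^2/8}.$$

By (3), $\hat C_{\rho/3}(w)\le me^{-\rho^2T/8}\le1$. Now apply (2) to the whole space. ■

Part (a) needs no weak learning assumption and holds for noisy data. Up to a constant factor, AdaCost's training bound is also a test bound, with a penalty linear in the total hypothesis weight.

### 2.4 Majority of Three Runs

The logarithm in Corollary 1(b) can be removed. We follow the argument of Aden-Ali et al. [1], which Høgsgaard and Larsen [10] carried over to ordinary boosting. Inequality (2) supplies the cost-weighted estimate that it needs.

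**Theorem 2** *Suppose the net edge is $\rho$ and $m\ge6$. Run AdaCost for $T\ge8\ln m/\rho^2$ rounds on each of three disjoint blocks of $m'=\lfloor m/3\rfloor$ examples. The majority of the three classifiers has expected test cost $O(\ln N/(\rho m))$.*

**Proof:** Let $\pi(z)$ be the probability that one run errs on $z$. The runs are independent, so the majority has expected test cost at most $3\,\mathbb E\,c\,\pi(z)^2$.

For $j\ge0$, let $R_j=\{z:2^{-j-1}<\pi(z)\le2^{-j}\}$ and $\nu_j=m'\mu_{R_j}/B$, where $B=15\ln N/\rho>2$. The expected cost of one run on $R_j$ is at least $2^{-j-1}\mu_{R_j}$. Combining (2) with $\hat C_{\rho/3}\le1$ gives

$$2^{-j-1}\nu_j\le7+3\ln(1+\nu_j).$$

Use $\ln(1+\nu)\le\ln Q+\nu/Q$ with $Q=3\cdot2^{j+2}$ to obtain $\nu_j=O((j+1)2^j)$. Therefore

$$3\,\mathbb E\,c\,\pi^2\le\frac{3B}{m'}\sum_{j\ge0}4^{-j}\nu_j=O(B/m).\qquad■$$

Theorem 2 also recovers the classical rate. Replace every cost by $\rho$, treating the original cost as part of the instance. The net edge is still at least $\rho/2$, so the expected error is $O(\ln N/(\rho^2m))$. This booster ignores the original costs, and it gives the upper bound in the last row of Table 1.

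## 3 Lower Bounds

### 3.1 Set up

**Parameters:** Fix $0<\rho\le1/120$ and $N\ge\rho^{-33}$. Put

$$s=\Big\lfloor\frac{\log_2N}{11}\Big\rfloor,\quad K=256^s,\quad\Gamma=60\rho,\quad\kappa=\Big\lfloor\frac1{4\Gamma^2}\Big\rfloor,\quad n=s\kappa.$$

Then $2^s\ge\rho^{-2}$, $n\le s2^s\le4^s$ and $n=\Theta(\ln N/\rho^2)$. A *problem* consists of a distribution, a set of at most $N$ hypotheses, and a weak learner with net edge $\rho$. All hypotheses in this section are $\pm1$-valued.

**Noise Features:** Random features can fit $n$ examples with edge $\Gamma$. Facts of this kind are standard [14, 17]. We include a proof using the block argument of [18].

**Lemma 2** *Let $1\le n'\le n$, and let $v_1,\dots,v_K$ be independent and uniform in $\{\pm1\}^{n'}$. With probability at least $0.99$, every distribution $D$ on $[n']$ has $\max_l\langle D,v_l\rangle\ge\Gamma$.*

**Proof:** Fix $D$ and split $[n']$ into at most $s$ blocks of size at most $\kappa$. For uniform $v$, the contribution $U$ of a block $G$ to $\langle D,v\rangle$ is symmetric. Its variance is $\sigma^2\ge D(G)^2/\kappa$, and $\mathbb EU^4\le3\sigma^4$. By the Paley–Zygmund inequality, $\Pr(U\ge\sigma/2)\ge3/32>1/16$.

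The blocks are independent and $1/(2\sqrt\kappa)\ge\Gamma$. So the halfspace $\{v:\langle D,v\rangle\ge\Gamma\}$ has probability at least $16^{-s}$.

By Sauer's lemma, halfspaces cut at most $2^{(n+1)^2}$ subsets from the cube. The failure probability is therefore at most $2^{(n+1)^2}e^{-16^s}$, which is below $0.01$ since $n\le s2^s$ and $s\ge2$. ■

**Cost Model:** Theorems 4 and 5 use a uniform label and two costs. With probability $\lambda=n/(100m)$, an example is *expensive*. It then has cost $1/2$, one feature $\xi_0=y$, and $K$ features $\xi_1,\dots,\xi_K$ that are uniform signs, independent of each other and of $y$. Otherwise it is *cheap* and has cost $\rho$.

A hypothesis is *informative* if it equals $\xi_0$ on expensive examples, and *noisy* if it equals some $\xi_l$, $l\ge1$, on them. Any classifier computed from noisy hypotheses errs on an expensive test example with probability at least $1/2$. Its test cost is thus at least

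$$\lambda/4=\Omega\big(\ln N/(\rho^2m)\big).\tag{4}$$

Call a training set *typical* if it has at most $n$ expensive examples and every distribution on them gives edge at least $\Gamma$ to some $\xi_l$, $l\ge1$. By Markov's inequality and Lemma 2, a training set of at most $m$ examples is typical with probability at least $0.98$.

**Boosters:** Fix a weighting function $\omega$ that is positive on $(0,1]$, such as $\omega(c)=c$. A booster is *initialization-only* if its distributions have the form

$$D_t(i)\propto\omega(c_i)\,g_t\big(y_i,h_1(x_i),\dots,h_{t-1}(x_i)\big)\tag{5}$$

and its output is a function of $h_1(x),\dots,h_T(x)$. The functions $g_t\ge0$, the stopping time and the output function may be chosen in any way after seeing the whole training set.

This class contains cost-weighted AdaBoost and boosting by reweighting with any decreasing margin loss. It also allows class-dependent updates, refitted votes, calibration and shifted thresholds.

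### 3.2 Results

**All Learners** We first show that Theorem 2 is optimal, using the usual argument about unseen points.

**Theorem 3** *For every $m\ge n$ and every learning algorithm, even one that knows $\mathcal H$, some problem has expected test cost $\Omega(\ln N/(\rho m))$.*

**Proof:** Let $\mathcal X=\{0,1,\dots,n\}$, with every cost equal to $\rho$. Each point of $[n]$ has probability $1/(2m)$. Point 0 has the remaining probability and label $+1$.

Draw $K\le N$ hypotheses that equal $+1$ at 0 and are uniformly random elsewhere. Call a labeling of $[n]$ good if every distribution on $\mathcal X$ admits a hypothesis with edge at least $\Gamma$. By Lemma 2 and averaging, we can fix $\mathcal H$ so that at least 99% of labelings are good. For these labelings, the error-minimizing weak learner has net edge at least $(\Gamma-\rho)/2\ge\rho$. This weak learner reveals nothing beyond $\mathcal H$ and the training set.

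Under a uniform labeling, each point of $[n]$ is unseen with probability at least $1/2$, and is then misclassified with probability at least $1/2$. So for some good labeling, the expected misclassified fraction of $[n]$ is at least $0.24$. The expected test cost is at least $0.12\rho n/m$. ■

This proof also explains the choice of $\beta$ in [7]. Suppose we used $\beta_\pm(c)=(1\mp\vartheta(c))/2$ instead, with $\vartheta\ge0$. Giving all examples a cost $c$ with $\vartheta(c)\le\rho$ yields the lower bound $\Omega(c\ln N/(\rho^2m))$. The rate $O(\ln N/(\rho m))$ can therefore hold for all $\rho$ only if $\vartheta(c)=\Omega(c)$. Up to a constant, the linear choice is the smallest asymmetry that suffices.

**Initialization-only Boosters** The next weak learner makes every expensive training example behave exactly like many cheap ones. An update of the form (5) can then never concentrate on the expensive examples.

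**Theorem 4** *For every $\omega$ and all sufficiently large $m$, there is a problem on which, with probability at least $0.9$, every initialization-only booster has test cost $\Omega(\ln N/(\rho^2m))$. The same holds if three disjoint blocks of size $\lfloor m/3\rfloor$ are boosted separately and their outputs are combined in any way.*

**Proof:** Let $J=\lceil s/\rho^2\rceil\le4^s$ and

$$V=\Big\{v\in\{\pm1\}^J:\sum_jv_j\ge4\rho J\Big\}.$$

A cheap example has instance $yv$, where $v$ is uniform in $V$ and independent of $y$. For $j\in[J]$ and $0\le l\le K$, let $h_{j,l}$ output $yv_j$ on cheap examples and $\xi_l$ on expensive ones. There are $J(K+1)\le2^{11s}\le N$ hypotheses.

The average of $u_h$ over $h_{1,0},\dots,h_{J,0}$ is at least $3\rho/2$ on cheap examples and equals $1/4$ on expensive ones. So under every distribution, some informative hypothesis has $r\ge\rho$.

A *pool* for a training set is a sequence $l_1,\dots,l_J\in[K]$ such that $(y\xi_{l_j})_{j\le J}\in V$ for each of its expensive examples. Every typical training set has a pool. To see this, use the minimax theorem to get a distribution on $[K]$ under which $y\xi_l$ has mean at least $\Gamma$ on each expensive example. By Hoeffding's inequality, $J$ independent draws fail to form a pool with probability at most

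$$ne^{-(56\rho)^2J/2}\le4^se^{-1568s}<1.$$

The weak learner takes the lexicographically first pool of its training set and returns a hypothesis $h_{j,l_j}$ with $r\ge\rho$. If there is no pool or no such hypothesis, it returns an informative hypothesis with $r\ge\rho$. It thus has net edge $\rho$.

Consider a typical training set. The *type* of an example is its label together with the vector $(yh_{j,l_j}(x))_{j\le J}\in V$. The number of types does not depend on $m$. So for large $m$, with probability at least $0.99$, a set of at least $\lfloor m/3\rfloor$ examples contains at least

$$\frac{n\,\omega(1/2)}{\rho\,\omega(\rho)}$$

cheap examples of every type. Assume this event.

Suppose only pool hypotheses were returned before round $t$. Then the factor $g_t$ in (5) is constant on each type. Within each type, the expensive examples therefore have at most $\rho$ times the weight of the cheap ones. The mean cost under $D_t$ is at most $3\rho/2$, so the average of $r$ over the pool is at least

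$$(4\rho-3\rho/2)/2>\rho.$$

Hence round $t$ also returns a pool hypothesis. By induction all returned hypotheses are noisy, and (4) applies. The failure probability is at most $0.03$ for one run and $0.09$ for three. ■

On this problem, a single AdaCost run has expected test cost $O(\ln N\ln(1/\rho)/(\rho m))$ for large $m$. For the expensive examples, this is (2) with $m\mu_R=n/200$. Each cheap type occurs more than $1/\rho$ times, except with probability exponentially small in $m$. In that case $\hat C_{\rho/3}\le1$ forces every cheap type to be classified correctly.

**AdaBoost with an Exact Weak Learner** Theorem 4 uses an adversarial weak learner and a training set exponential in $\ln N/\rho^2$. For AdaBoost, neither is necessary.

**Theorem 5** *There is a constant $C$ such that, for every $m\ge C\ln N/\rho^6$, some problem has the following properties. Its weak learner exactly minimizes weighted error. With probability at least $0.9$, AdaBoost started from $D_1(i)=c_i/d$ selects only noisy hypotheses. In that event, at every round, every classifier computed from the selected hypotheses has test cost $\Omega(\ln N/(\rho^2m))$.*

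**Proof:** Let $k=2b+1$ be the largest odd integer at most $1/(3\rho)$. Then $k\ge1/(4\rho)$, so $\Gamma\ge15/k$. A cheap instance consists of its label and a uniform position on a cycle of length $k$. An *arc* is a set of $b$ consecutive positions. For each arc $I$, include:

- one informative hypothesis whose cheap errors are exactly the positions in $I$;
- for each $j\in I$ and $l\in[K]$, one noisy hypothesis using $\xi_l$ whose cheap errors are exactly the positions in $I\setminus\{j\}$.

There are at most $k^2K\le N$ hypotheses. The uniform vote of the informative ones has margin $1/k\ge3\rho$ on cheap examples and margin 1 on expensive ones. So some hypothesis always has $r\ge\rho$. For $\pm1$-valued hypotheses, minimizing error maximizes $r$. The weak learner therefore has net edge $\rho$.

For large $C$, a Chernoff bound shows that with probability at least $0.99$, every position holds at least $3m/(4k)$ examples. Assume this and that the training set is typical. Then $\rho m\le d\le3\rho m/2$, so every position has initial weight at least $1/(2k)$. For large $C$, the expensive examples have total initial weight

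$$\epsilon\le\frac n{2\rho m}<\frac1{32k^3}.$$

Suppose the first $t\ge0$ hypotheses are noisy. Summing over these rounds, put

$$f=\sum_\tau\alpha_\tau h_\tau,\qquad L=\sum_\tau\alpha_\tau,\qquad\Lambda=\sum_\tau\ln\cosh\alpha_\tau.$$

For AdaBoost, $\tanh\alpha_\tau$ is the edge of $h_\tau$, which lies in $(0,1)$ here, and the normalizer is $1/\cosh\alpha_\tau$. The unnormalized weights $D_1(i)e^{-y_if(x_i)}$ thus sum to $e^{-\Lambda}\le1$. We work with these weights.

Let $\zeta_j$ be the value of $yf(x)$ at position $j$. A noisy hypothesis is correct at $b+2$ positions and wrong at $b-1$, so $\sum_j\zeta_j=3L$. Jensen's inequality gives $e^{-\Lambda}\ge\frac12e^{-3L/k}$, that is,

$$\Lambda\le3L/k+\ln2.\tag{6}$$

No position has weight above 1, so $\zeta_j\ge-\ln(2k)$ for all $j$. The sum of $\zeta_j$ over an arc is then at most $3L+(b+1)\ln(2k)$. Every arc therefore contains a position with $\zeta_j\le9L/k+2\ln(2k)$. The weight of this position is at least

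$$(2k)^{-3}e^{-9L/k}.\tag{7}$$

We compare (7) with the weight of the expensive examples, if there are any. The feature $\xi_l$ can be chosen independently of the cheap errors. So each selected noisy hypothesis had edge at least $\Gamma$ under the current distribution conditioned on the expensive examples. A round with step $\alpha$ multiplied their total weight by at most

$$\cosh\alpha\,(1-\Gamma\tanh\alpha)\le\exp(2\ln\cosh\alpha-\Gamma\alpha).$$

Here we used $\Gamma\le1$ and $\tanh\alpha\ge\alpha-\ln\cosh\alpha$, which follows by differentiation. By (6), their total weight is now at most

$$\epsilon e^{2\Lambda-\Gamma L}\le4\epsilon e^{-9L/k}<(2k)^{-3}e^{-9L/k}.$$

Take any informative hypothesis, and let $j$ be the position in its arc given by (7). Switching to a noisy hypothesis that corrects $j$ gains more weight than all the expensive examples together can lose. So no informative hypothesis minimizes the error, and $h_{t+1}$ is noisy. Induction and (4) complete the proof. ■

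At $m=\lceil C\ln N/\rho^6\rceil$, Corollary 1(b) applies to the same data and the same weak learner. AdaCost's expected test cost is then smaller than that of optimally stopped and calibrated AdaBoost by a factor $\Omega(1/(\rho\ln(1/\rho)))$. Up to the logarithm, this is the ratio between the two costs in the problem.

## 4 Conclusion

We have determined what AdaCost's weight updating rule is worth under its own progress condition. It lowers the worst-case test cost from $\Theta(\ln N/(\rho^2m))$ to the optimal $\Theta(\ln N/(\rho m))$, using three runs to remove a logarithm. With costs only in the initial weights, a booster can be satisfied by a narrow majority on rare expensive examples, and noise features can supply one. AdaCost keeps weight on those examples until their majority is proportional to their cost.

These are worst-case results for example-dependent costs, so they are consistent with the empirical findings for class-dependent costs in [13, 20]. Theorem 4 concerns a fixed weighting function and boosting by reweighting. It does not cover methods that use held-out examples to steer later rounds. The exact rate for infinite classes of confidence-rated hypotheses also remains open.
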